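\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Noiseless Recovery of Sparse Regression Codes in Non-coherent Channels:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood matching pursuit (MLMP) decodes sparse regression codes without knowing the fading channel. Kancharana, Sinha and Kannu state that it recovers every noiseless codeword when $K\le(1+\mu)/(2\mu)$, where $K$ is the number of sections and $\mu$ is the mutual coherence of the dictionary. This statement cannot be proved in full generality: we show that it fails at equality, and that for complex dictionaries it fails under strict inequality for every $K\ge3$. We give a proof of a few lines, based on a difference of squares, which establishes the strict bound for all real dictionaries and a class of complex ones. With an averaging step added, we obtain the bound exactly as stated for the mutually unbiased bases used in their work, at every power-of-two length. For arbitrary complex dictionaries, we prove recovery when $K\mu\le\lambda_\star\approx0.46899$, and we show that no larger constant is possible.
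\end{abstract}

\begin{IEEEkeywords}
Sparse regression codes, non-coherent detection, greedy algorithm, mutual coherence, mutually unbiased bases
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{hort} packets leave little room for pilots, so decoders that need no channel estimate are attractive for low-latency links. Kancharana, Sinha and Kannu \cite{KSK} proposed such a decoder, maximum likelihood matching pursuit (MLMP), for sparse regression codes (SPARCs) over single-input multiple-output (SIMO) fading channels. Their main theorem \cite[Theorem 1]{KSK} asserts that MLMP, with its weights fixed at $\beta=1$ and $\gamma=0$, finds the support of every noiseless codeword provided
\begin{equation}\label{claim}
K\le\frac{1+\mu}{2\mu},\quad\text{that is,}\quad(2K-1)\mu\le1.
\end{equation}
Here $K$ is the number of sections and $\mu$ is the mutual coherence of the dictionary.

Our aim is a simpler proof of this guarantee. \emph{For general dictionaries, however, the guarantee is false, so we do not prove it as stated.} We prove it for the dictionaries for which MLMP was designed, and we find the best constant in the general case.

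\subsection{Existing literature on recovery guarantees}
SPARCs are due to Joseph and Barron \cite{JB}. The condition $(2K-1)\mu<1$ comes from sparse approximation, where Tropp \cite{Tropp} showed that it suffices for orthogonal matching pursuit. Its sharpness was shown in \cite{CWX}; see also \cite{WS}. Coherence guarantees for thresholding can be found in \cite{BEE}. Sinha and Kannu \cite{SK} built SPARCs from Gold codes and mutually unbiased bases (MUBs), and obtained a guarantee of this type for a greedy decoder on the Gaussian channel. MLMP has since been carried over to multi-user channels \cite{MU}, and is discussed in \cite{FCC}.

The closest work is the appendix of \cite{KSK}. We know of no other proof of its theorem, and of no earlier correction. We keep its induction over iterations, its removal of the channel gain, and the standard correlation bounds it uses. That appendix bounds the metrics of correct and incorrect columns separately, which leads to the requirement
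\begin{equation}\label{gap}
|z+1|-|z|\ge(2K-1)\mu,
\end{equation}
where $z$ is the correlation accumulated so far. It then reduces (\ref{gap}) to (\ref{claim}). This step is valid for real $z\ge0$, but the left side of (\ref{gap}) is smaller than $1$ whenever $z$ is not real.

\subsection{Our contribution}
\begin{itemize}
\item We replace the separate bounds by one factorisation of the difference of the two metrics (Theorem \ref{short}). This proves recovery under $(2K-1)\mu<1$ whenever each inner product of two columns is real or purely imaginary.
\item We prove that (\ref{claim}) suffices for the quaternary MUB dictionaries of every length $2^n$ (Theorem \ref{mub}). These include MUB64 and MUB128 of \cite{KSK}.
\item We give a guarantee for all complex dictionaries (Theorem \ref{general}). Counterexamples show that it cannot be replaced by (\ref{claim}) and that its constant is optimal (Theorem \ref{converse}).
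\end{itemize}
No earlier recovery theorem is used in the proofs.

\subsection{Outline of the paper}
Section \ref{background} fixes the model. Section \ref{mlmp} contains the guarantees and the short proof, Section \ref{counter} the counterexamples, and Section \ref{conclusion} our conclusions. The averaging step and the remaining calculations are in the appendices.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, $j=\sqrt{-1}$ and $\ip{\mbf a}{\mbf b}=\mbf a^*\mbf b$. For complex numbers $p$ and $q$, the quantity $p\bullet q=\Re p\,\Re q+\Im p\,\Im q$ is their dot product as vectors in the plane.

\section{Background/Preliminaries}\label{background}

\subsection{SPARC encoding}
The dictionary $\mbf A\in\mathbb C^{N\times L}$ has unit-norm columns $\mbf a_1,\dots,\mbf a_L$, whose indices are divided into $K$ sections. For $\cT\subseteq[L]$, let $\mbf s_\cT=\sum_{t\in\cT}\mbf a_t$. A support $\cS$ contains one index from each section, and its codeword is $\mbf s=\mbf s_\cS$. We use two measures of coherence,
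\begin{align*}
\mu&=\max_{m\ne\ell}|\ip{\mbf a_m}{\mbf a_\ell}|,\\
\mu_1&=\max_{m\ne\ell}\big(|\Re\ip{\mbf a_m}{\mbf a_\ell}|+|\Im\ip{\mbf a_m}{\mbf a_\ell}|\big).
\end{align*}
They are equal when each inner product is real or purely imaginary, and in particular for every real dictionary.

\subsection{MUB matrices}\label{mubsec}
Let $N=2^n$ with $n\ge1$. A \emph{quaternary MUB dictionary} consists of columns taken from orthonormal bases of $\mathbb C^N$ with entries in $\{\pm1,\pm j\}/\sqrt N$, where inner products across bases have modulus $\mu=1/\sqrt N$. The construction of \cite{WF}, used in \cite{KSK}, has this form \cite[Sec.~III-B]{SK}.

For distinct columns, $N\ip{\mbf a_m}{\mbf a_\ell}=x+jy$ with integers $x,y$ satisfying $x^2+y^2\in\{0,2^n\}$. If $4$ divides $x^2+y^2$, then $x$ and $y$ are both even. Repeated halving gives the classical fact that $xy=0$ for even $n$, and $|x|=|y|$ for odd $n$. Thus $\mu_1=\mu$ for even $n$. For odd $n$, the real and imaginary parts of $\ip{\mbf a_m}{\mbf a_\ell}$ are at most $\mu/\sqrt2$ in modulus. Such restrictions on the phases were observed numerically in \cite{SK}.

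\subsection{SPARC for unknown fading channel}
Without noise, antenna $i\in[D]$ receives $\mbf y_i=h_i\mbf s$. We assume only that the unknown vector $\mbf h\in\mathbb C^D$ is nonzero, which holds almost surely under Rayleigh fading.

\section{Maximum likelihood matching pursuit}\label{mlmp}

\subsection{The decoder}
Throughout, MLMP means the decoder of \cite{KSK} with $\beta=1$ and $\gamma=0$. It starts from $\cT=\emptyset$ and runs for $K$ iterations. Each iteration searches the sections that $\cT$ does not yet meet, and adds to $\cT$ an index $m$ maximising
\begin{equation}\label{metric}
\sum_{i=1}^D|\ip{\mbf y_i}{\mbf s_\cT+\mbf a_m}|^2=\|\mbf h\|^2\,|z+c_m|^2,
\end{equation}
where
\[
c_m=\ip{\mbf a_m}{\mbf s},\qquad z=\sum_{t\in\cT}c_t.
\]
Recovery is \emph{perfect} if the output is $\cS$ for every codeword, every $\mbf h\ne\mbf0$ and every way of breaking ties.

\begin{lemma}\label{step}
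Recovery is perfect if, for every support $\cS$, every $\cT\subsetneq\cS$ and every $w\notin\cS$,
\begin{equation}\label{goal}
\max_{u\in\cS\setminus\cT}|z+c_u|>|z+c_w|.
\end{equation}
\end{lemma}
\begin{proof}
While $\cT\subsetneq\cS$, all of $\cS\setminus\cT$ is searched. By (\ref{metric}) and (\ref{goal}), the next index therefore lies in $\cS\setminus\cT$.
\end{proof}

\subsection{Performance guarantees}

\begin{theorem}\label{short}
If $(2K-1)\mu_1<1$, then recovery is perfect.
\end{theorem}
\begin{proof}
The quarter-plane $\cW=\{x+jy:x>|y|\}$ is closed under addition, and any two of its elements have a positive dot product. Let $t,u\in\cS$ and $w\notin\cS$. Each of $c_t$ and $c_u\pm c_w$ equals $1$ plus at most $2K-1$ terms $\pm\ip{\mbf a_m}{\mbf a_\ell}$ with $m\ne\ell$. Each therefore has $x-|y|\ge1-(2K-1)\mu_1>0$ and lies in $\cW$. Hence
\[
|z+c_u|^2-|z+c_w|^2=(c_u-c_w)\bullet(2z+c_u+c_w)>0,
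\]
which gives (\ref{goal}).
\end{proof}

For real dictionaries this is (\ref{claim}) without the case of equality, which must be excluded by Theorem \ref{converse}(a) below. For MUB dictionaries nothing has to be excluded.

\begin{theorem}\label{mub}
For a quaternary MUB dictionary of length $N=2^n$, recovery is perfect if $K\le(1+\mu)/(2\mu)$.
\end{theorem}
\begin{proof}
The odd number $(2K-1)^2$ differs from $N$, so $(2K-1)\mu<1$. For even $n$ we have $\mu_1=\mu$, and Theorem \ref{short} applies. Odd $n$ is treated in Appendix \ref{appA}.
\end{proof}

To state the general guarantee, note that $(1-\lambda)\sqrt{1-\lambda^2}-\lambda$ is strictly decreasing on $[0,1]$. Its zero is
\[
\lambda_\star=\frac{1-\sqrt2+\sqrt{2\sqrt2-1}}{2}\approx0.46899.
\]

\begin{theorem}\label{general}
For any complex dictionary, recovery is perfect if $\rho=(K-1)\mu\le1$ and
\begin{equation}\label{cond}
(K+1)\mu<(1+\mu-\rho)\sqrt{1-\rho^2}.
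\end{equation}
In particular, it is perfect if $K\mu\le\lambda_\star$.
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Without the square-root factor, (\ref{cond}) would be exactly $(2K-1)\mu<1$. That factor is a lower bound on the cosine of the phase of $z$.

\section{Counterexamples}\label{counter}

\subsection{A dictionary with two blocks}
The following construction makes MLMP begin with correct columns that turn $z$ away from the real axis. An incorrect column whose correlation is aligned with $z$ then wins.

\begin{lemma}\label{blocks}
Let $K=k+r$ with integers $1\le k<r$. Let $0<\mu<1/(2K-1)$, and let $|\omega|=1$ with $\omega\ne-1$. Put
\[
p=1-(k-1)\mu+r\mu\omega,\quad d=1-(r-1)\mu+k\mu\bar\omega,
\]
and suppose that
\begin{equation}\label{fail}
|kp+d|-k|p|<K\mu.
\end{equation}
Then some dictionary with $K$ sections and coherence $\mu$ has a codeword on which MLMP fails, for every $\mbf h\ne\mbf0$ and however ties are broken.
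\end{lemma}
\begin{proof}
Let $q=1-(K-1)\mu$ and $\delta=\mu(1+\omega)$, so that $p=q+r\delta$ and $\bar d=q+k\delta$. Since $\delta\ne0$ and $\Re\delta\ge0$,
\begin{equation}\label{order}
|p|>|d|\ge q>K\mu.
\end{equation}
Take the sections $\{m,K+m\}$ for $m\in[K]$, the support $\cS=[K]$, and $w=2K$. Define a Hermitian $2K\times2K$ matrix $\mbf G$ with unit diagonal by
\[
G_{m\ell}=\begin{cases}
\mu\omega,&m\le k<\ell\le K,\\
-\mu,&m<\ell\le k\ \text{ or }\ k<m<\ell\le K,\\
\mu p/|p|,&m=w,\ \ell\le K,
\end{cases}
\]
with zeros in all entries not determined by these. The off-diagonal moduli in each row sum to at most $K\mu<1$, so $\mbf G$ is positive definite. Thus $\mbf A=\mbf G^{1/2}$ has Gram matrix $\mbf G$, unit-norm columns and coherence $\mu$.

Summing the first $K$ entries of row $m$ gives $c_m=p$ for $m\le k$ and $c_m=d$ for $k<m\le K$. Also $c_w=K\mu p/|p|$, and the other $c_m$ vanish. By (\ref{order}) and the triangle inequality, the first $k$ iterations select the indices in $[k]$. Then $z=kp$, and the section of $w$ is still searched. Every remaining $u\in\cS$ has $|z+c_u|=|kp+d|$, whereas $|z+c_w|=k|p|+K\mu$. By (\ref{fail}), an index outside $\cS$ is selected, and it is never removed.
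\end{proof}

For a numerical instance, take $K=32$, $\mu=1/64$, $k=1$ and $\omega=j$. Then $(1+\mu)/(2\mu)=32.5$, so (\ref{claim}) holds strictly. But
\begin{align*}
64\,|p+d|&=|98+30j|=\sqrt{10504}<103,\\
64\,(|p|+K\mu)&=|64+31j|+32=\sqrt{5057}+32>103,
\end{align*}
and MLMP errs in its second iteration.

\subsection{Sharpness of the guarantees}

\begin{theorem}\label{converse}
Perfect recovery fails for some dictionary with $K$ sections and coherence $\mu$ in each of the following cases.
\begin{itemize}
\item[(a)] $K\ge1$ and $(2K-1)\mu=1$. Here the dictionary is real.
\item[(b)] $K\ge3$ and $(2K-1)\mu$ is below, but sufficiently close to, $1$.
\item[(c)] $K\mu=\lambda$ for any fixed $\lambda\in(\lambda_\star,1/2)$, and $K$ is sufficiently large.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The failures in (b) and (c) are caused by the combining rule. Whenever $(2K-1)\mu<1$, we have
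\begin{equation}\label{basic}
\Re c_u\ge1-(K-1)\mu>K\mu\ge|c_w|
\end{equation}
for $u\in\cS$ and $w\notin\cS$. Hence ordinary thresholding, which maximises $\sum_i|\ip{\mbf y_i}{\mbf a_m}|^2$ in each section, still succeeds.

\section{Conclusion}\label{conclusion}
A difference of squares proves the noiseless guarantee of MLMP under $(2K-1)\mu_1<1$. The bound stated in \cite{KSK} is correct for the MUB dictionaries used there, and for real dictionaries once it is made strict. Over all complex dictionaries, the best constant $\lambda$ in a condition $K\mu\le\lambda$ is $\lambda_\star$ rather than $1/2$. These results concern single-path MLMP with fixed weights, and they do not call the simulations of \cite{KSK} into question. We have not determined the exact complex threshold for each fixed $K$.

\appendices

\section{Proofs of Theorems \ref{mub} and \ref{general}}\label{appA}

\subsection{Averaging over the remaining columns}
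The hypotheses of both theorems imply $(2K-1)\mu<1$, so (\ref{basic}) holds. Fix $\cT\subsetneq\cS$ and $w\notin\cS$. Let $\cR=\cS\setminus\cT$, $k=|\cT|$ and $r=K-k$, and let $d$ be the mean of $c_u$ over $u\in\cR$. By the triangle inequality, (\ref{goal}) follows from
\begin{equation}\label{mean}
|z+d|>|z+c_w|.
\end{equation}
By (\ref{basic}) we have $|d|>|c_w|$, which settles $k=0$. Assume from now on that $k\ge1$. With $g=\ip{\mbf s_\cT}{\mbf s_\cR}$,
\begin{equation}\label{split}
z=\|\mbf s_\cT\|^2+g,\qquad rd=\|\mbf s_\cR\|^2+\bar g,
\end{equation}
and $g$ is a sum of $kr$ inner products of distinct columns.

\subsection{Theorem \ref{mub} for odd $n$}
\begin{proof}
Put $\nu=\mu/\sqrt2$ and $\theta=(2K-1)\nu<1/\sqrt2$. Section \ref{mubsec} and (\ref{split}) give
\begin{align*}
\Re z&\ge k(1-\theta/2),&\Re(d-c_w)&\ge1-\theta,\\
|\Im z|&\le kr\nu,&|\Im(d-c_w)|&\le(K+k)\nu.
\end{align*}
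Also $r(K+k)\le K^2-1\le(2K-1)^2/3$, where the last inequality is $(K-2)^2\ge0$. Therefore
\[
z\bullet(d-c_w)\ge k\big[(1-\theta/2)(1-\theta)-\theta^2/3\big]>0,
\]
since $(1-\theta/2)(1-\theta)>0.18$ and $\theta^2/3<1/6$. It follows that
\[
|z+d|^2-|z+c_w|^2=|d|^2-|c_w|^2+2z\bullet(d-c_w)>0,
\]
which is (\ref{mean}).
\end{proof}

\subsection{Theorem \ref{general}}
\begin{proof}
Put $a=(k-1)\mu$, $b=r\mu$ and $\kappa=\sqrt{1-\rho^2}$. Then $a+b=\rho<1/2$, and expanding the inner products gives
\[
\|\mbf s_\cT\|^2\ge k(1-a),\quad\|\mbf s_\cR\|^2\ge r(1+\mu-b),\quad|g|\le kb.
\]
By (\ref{basic}), $z$ has a phase $\phi\in(-\pi/2,\pi/2)$. Since $e^{-j\phi}z$ is real, (\ref{split}) gives $\|\mbf s_\cT\|^2|\sin\phi|\le|g|$. Moreover $b=\rho-a\le\rho(1-2a)\le\rho(1-a)^2$. Hence
\[
\sin^2\phi\le\frac{b^2}{(1-a)^2}\le\rho b\le\rho^2,
\]
so $\cos\phi\ge\kappa$ and $1-\cos\phi\le\rho b/(1+\kappa)$. Projecting $z+d$ onto the direction of $z$ and using (\ref{split}), we obtain
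\begin{align*}
|z+d|-|z|&\ge\Re(e^{-j\phi}d)\\
&\ge(1+\mu-b)\cos\phi-k\mu\\
&\ge1-\rho-\frac{\rho\,b(1+\mu-b)}{1+\kappa}\\
&\ge1-\rho-(1-\kappa)(1+\mu-\rho).
\end{align*}
The last step uses $b\le\rho$, the fact that $b(1+\mu-b)$ increases on $[0,1/2]$, and $\rho^2=1-\kappa^2$. The final expression equals $(1+\mu-\rho)\kappa-\mu$, which exceeds $K\mu\ge|c_w|$ by (\ref{cond}). This proves (\ref{mean}).

It remains to check that $K\mu\le\lambda_\star$ implies (\ref{cond}). This is clear for $\mu=0$. Otherwise $\kappa\ge\sqrt{1-\lambda_\star^2}>1/2$ gives
\[
(1+\mu-\rho)\kappa=(1-K\mu)\kappa+2\mu\kappa>\lambda_\star+\mu,
\]
and $\lambda_\star+\mu\ge(K+1)\mu$.
\end{proof}

\section{Proof of Theorem \ref{converse}}\label{appB}
\begin{proof}
(a) We use the simplex example of \cite[Remark 1]{WS}, which follows \cite{CWX}. The $2K$ unit vertices of a regular simplex centred at the origin of $\mathbb R^{2K-1}$ sum to zero and have pairwise inner products $-1/(2K-1)$. With sections $\{m,K+m\}$, both $\mbf s=\mbf s_{[K]}$ and $-\mbf s$ are codewords, with different supports. The pairs $(\mbf h,\mbf s)$ and $(-\mbf h,-\mbf s)$ produce the same observations, so no decoder recovers both.

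(b) Evaluate the numbers $p$ and $d$ of Lemma \ref{blocks} at $k=1$, $\mu=1/(2K-1)$ and $\omega=x-1+j\sqrt{2x-x^2}$, where $0<x<1$. This gives
\begin{align*}
|p|^2/\mu^2&=K^2+2(K-1)(2K-1)x,\\
|p+d|^2/\mu^2&=K^2(2+x)^2+(K-2)^2(2x-x^2).
\end{align*}
Taking square roots, as $x\to0$ we get
\[
\frac{|p+d|-|p|}{\mu}=K-\frac{K^2-2K-2}{2K}\,x+O(x^2).
\]
For $K\ge3$ we have $K^2-2K-2>0$, so (\ref{fail}) holds for some small $x>0$. With this $\omega$ fixed, it still holds for all slightly smaller $\mu$ by continuity, and Lemma \ref{blocks} applies.

(c) Take $\mu=\lambda/K<1/(2K-1)$ and $\omega=-\lambda+j\sqrt{1-\lambda^2}$. For fixed $k$ and $K\to\infty$, the numbers $p$ and $d$ tend to $p_\infty=1+\lambda\omega$ and $d_\infty=1-\lambda$. Since $\Re p_\infty=|p_\infty|^2=1-\lambda^2$,
\begin{align*}
\lim_{k\to\infty}\big(|kp_\infty+d_\infty|-k|p_\infty|\big)&=\frac{p_\infty\bullet d_\infty}{|p_\infty|}\\
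&=(1-\lambda)\sqrt{1-\lambda^2}<\lambda,
\end{align*}
because $\lambda>\lambda_\star$. Fix $k$ with $|kp_\infty+d_\infty|-k|p_\infty|<\lambda$. Then $k<r$ and (\ref{fail}) hold for all sufficiently large $K$, and Lemma \ref{blocks} applies.
\end{proof}

\end{document}
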